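\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round,semicolon]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,tcolorbox}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}

\title{\bf Sparse Data Augmentation for Optimization:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data augmentation over a finite group $G$ averages the training loss over all $|G|$ transformations. Tahmasebi and Weber proved that one fixed random sample of $\mathcal O((\log|G|+\log(1/\delta))/\epsilon^2)$ transformations is enough for gradient descent to find an $\epsilon$-stationary point of this average, with probability at least $1-\delta$. Their proof decomposes a function space into irreducible representations and applies the matrix Bernstein inequality, whose proof uses Lieb's concavity theorem. We prove the same theorem, with the same hypotheses and constants, without either tool. The moments of a single $|G|\times|G|$ matrix are bounded by counting words in which no letter appears exactly once. Over $m$ letters these words have exponential generating function $(e^s-s)^m$, and Markov's inequality then gives the required estimate. The argument needs only basic linear algebra, calculus and probability.
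\end{abstract}

\section{Introduction}

Consider empirical risk minimization with data $x_1,\ldots,x_n$, losses $\ell_i(x;\theta)$, and a finite group $G$ of symmetries of the data domain. Augmenting the data by a multiset $S$ of group elements produces the objective
\begin{equation}
\cR_n^S(\theta)\coloneqq\frac1{n|S|}\sum_{i=1}^n\sum_{g\in S}\ell_i(g\cdot x_i;\theta).
\label{eq:risk}
\end{equation}
The goal is a stationary point of $\cR_n^G$, but the sum over the whole group is often too long to evaluate.

\paragraph{One-shot augmentation.}
\citet{source} draw a small random $S$ once and run gradient descent on $\cR_n^S$. Their main theorem says that the output is nearly stationary for $\cR_n^G$ as soon as $|S|$ is of order $\log|G|/\epsilon^2$. Since the iterates depend on $S$, they compare the two gradients at all parameters at once. For this they complexify the space of gradient functions, split it into isotypic components, apply matrix Bernstein to each irreducible block, and take a union bound using $\sum_\pi d_\pi^2=|G|$. The resulting bound involves the group only through its order, which suggests a question:
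\begin{tcolorbox}
\centering
\emph{Can the guarantee be proved directly, constants included, with neither irreducible representations nor a matrix concentration theorem?}
\end{tcolorbox}

\paragraph{Main result.}
We give such a proof. The sample enters through one matrix $Z$, a sum of $m=|S|$ independent centered permutation matrices. Multiplying out $\tr\,(Z^\top Z)^k$ and discarding the terms of mean zero shows that
\begin{equation}
\mathbb E\cosh\bigl(s\|Z\|_\op\bigr)\le|G|\,(e^s-s)^m
\qquad\text{for all }s\ge0.
\label{eq:key}
\end{equation}
The theorem follows from \eqref{eq:key}, an average over one orbit, and the usual descent estimate.

\subsection{Contributions}
\begin{itemize}
\item We give a self-contained proof of Theorem~3.5 of \citet{source} at full strength. The function space may be infinite-dimensional, and no factor depending on the number of data points or parameters is introduced.
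\item We replace matrix Bernstein, and the trace inequality behind it, by a count that uses only multinomial coefficients. The count yields exactly the tail bound of the original proof.
\item We pass from $Z$ to the function space in one displayed calculation, without decomposing the space or taking a union bound.
\end{itemize}

\subsection{Related Work}

The estimate underlying the theorem is a quantitative form of the expansion of random Cayley graphs. \citet{alon} proved this expansion by the trace method, building on \citet{broder}, and \citet{loh} refined their argument using irreducible representations. We take from these works the observation that a word in which some letter occurs exactly once averages out. They estimate one well-chosen moment by analyzing cancellations in a random word. We ignore cancellations and sum all moments in closed form. This summation shortens the argument and also produces the constants needed here. We are not aware of its earlier use for this problem.

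A second family of proofs uses matrix concentration inequalities, obtained from the Golden--Thompson inequality \citep{ahlswede} or Lieb's theorem \citep{tropp12}. It includes \citet{landau}, whose plan the proof in \citet{source} shares, and \citet{christofides}, who obtain sharper constants for Cayley graphs. \citet{approx} and \citet{fourier} apply this approach to learning with symmetries. The closest recent treatment is \citet[Theorem~17]{testtime}, which bounds the averaging error for functions on $G$ and then passes to all unitary representations. We proceed in the same order, but their first step still relies on operator concentration. The second step is classical: our Lemma~\ref{lem:orbit} is the finite-group calculation behind the absorption principle of \citet{fell}.

There are other ways to avoid Golden--Thompson and Lieb. \citet{naor} treats the same centered permutation matrices through the uniform smoothness of Schatten norms, with unspecified constants. \citet{tropp16} bounds expected norms by symmetrization and a matrix Khintchine inequality. Both need auxiliary matrix inequalities that we do not use. The hyperbolic cosine is a familiar substitute for the exponential in this area (see, for example, \citealp{huang}), and our final scalar estimate comes from the classical proof of Bernstein's inequality.

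\subsection{Notation}

We write $[m]=\{1,\ldots,m\}$ and call an element of $[m]^q$ a \emph{word} of length $q$. The Euclidean norm is $\|\cdot\|$, and the spectral norm of a matrix is $\|\cdot\|_\op$. Multisets are counted with multiplicity. For a function $h$ on the data domain and $g\in G$, we set $h^g(x)\coloneqq h(g\cdot x)$, so that $(h^g)^a=h^{ga}$.

\section{Problem Statement}
\label{sec:problem}

The setting is that of \citet{source}. A finite group $G$ acts on a set $\mathcal X$ containing the data. For every $i$ and $g$, the map $\theta\mapsto\ell_i(g\cdot x_i;\theta)$ has an $L$-Lipschitz gradient on $\Theta\subseteq\mathbb R^p$. The same is then true of each average \eqref{eq:risk}.

\emph{One-shot sparse gradient descent} draws $g_1,\ldots,g_m$ independently and uniformly from $G$, sets $S=\{g_1,\ldots,g_m\}$, and iterates
\begin{equation}
\theta_{t+1}=\theta_t-\frac1L\nabla\cR_n^S(\theta_t),\qquad t=0,\ldots,T-1.
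\label{eq:gd}
\end{equation}
Its output $\widehat\theta$ is a point among $\theta_0,\ldots,\theta_{T-1}$ at which $\|\nabla\cR_n^S\|$ is smallest. We seek a bound on $\|\nabla\cR_n^G(\widehat\theta)\|$.

The update has no projection, so $\Theta$ is understood to contain the segments joining consecutive iterates. This is automatic when $\Theta=\mathbb R^p$, and the original proof uses it implicitly when it applies the descent lemma.

\section{Main Results}

\subsection{Structural assumptions}

The following is Assumption~3.1 of \citet{source} in our notation.

\begin{assumption}[Invariant gradient RKHS]
\label{ass:rkhs}
The functions $h_{i,\theta}\coloneqq\nabla_\theta\ell_i(\,\cdot\,;\theta)$, for $i\in[n]$ and $\theta\in\Theta$, lie in a Hilbert space $\cH$ of functions $\mathcal X\to\mathbb R^p$, and there are finite constants $C_\cH,B_\cH$ such that:
\begin{itemize}
\item[(i)] $h^g\in\cH$ and $\|h^g\|_\cH=\|h\|_\cH$ for all $h\in\cH$ and $g\in G$;
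\item[(ii)] $\|h(x)\|\le C_\cH\|h\|_\cH$ for all $h\in\cH$ and $x\in\mathcal X$;
\item[(iii)] $\frac1n\sum_{i=1}^n\|h_{i,\theta}\|_\cH\le B_\cH$ for all $\theta\in\Theta$.
\end{itemize}
\end{assumption}

The error made by averaging over $S$ in place of $G$ is
\begin{equation}
D_Sh\coloneqq\frac1m\sum_{j=1}^mh^{g_j}-\frac1{|G|}\sum_{g\in G}h^g.
\label{eq:D}
\end{equation}

\subsection{Spectral approximation by counting words}

We use real matrices with rows and columns indexed by $G$. Let $P_g$ be the permutation matrix whose $(a,b)$ entry is $1$ exactly when $b=ga$. Let $J$ be the matrix with all entries equal to $1/|G|$, and put
\begin{equation}
X_j\coloneqq P_{g_j}-J,\qquad Z\coloneqq X_1+\cdots+X_m.
\end{equation}

\begin{proposition}[Tail bound]
\label{prop:tail}
For every $\tau>0$,
\[
\mathbb P\bigl(\|Z\|_\op>m\tau\bigr)\le2|G|\,e^{-3m\tau^2/8}.
\]
\end{proposition}

This is the only probabilistic step. The next statement holds for every sample.

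\begin{lemma}[Orbit averaging]
\label{lem:orbit}
Under Assumption~\ref{ass:rkhs}(i), every $h\in\cH$ satisfies
\[
\|D_Sh\|_\cH\le\frac{\|Z\|_\op}{m}\,\|h\|_\cH.
\]
\end{lemma}

\subsection{Convergence of one-shot sparse GD}

\begin{assumption}[Initial gap]
\label{ass:gap}
For some $\Delta<\infty$ and all samples $S$, we have $\cR_n^S(\theta_0)-\inf_{\Theta}\cR_n^S\le\Delta$.
\end{assumption}

\begin{theorem}[{\citealp[Theorem~3.5]{source}}]
\label{thm:main}
In the setting of Section~\ref{sec:problem}, let Assumptions~\ref{ass:rkhs} and~\ref{ass:gap} hold, and let $0<\delta<1$. With probability at least $1-\delta$,
\begin{equation}
\bigl\|\nabla\cR_n^G(\widehat\theta)\bigr\|
\le\sqrt{\frac{2L\Delta}{T}}
+C_\cH B_\cH\sqrt{\frac8{3m}\log\frac{2|G|}{\delta}}.
\label{eq:main}
\end{equation}
In particular, $\|\nabla\cR_n^G(\widehat\theta)\|\le\epsilon$ with the same probability whenever
\begin{equation}
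T\ge\frac{8L\Delta}{\epsilon^2}
\qquad\text{and}\qquad
m\ge\frac{32C_\cH^2B_\cH^2}{3\epsilon^2}\log\frac{2|G|}{\delta}.
\label{eq:choice}
\end{equation}
\end{theorem}

\section{Proof Sketch}

We describe the idea here; Appendix~\ref{app:proofs} gives every step.

The $X_j$ are independent, have mean zero, and have norm at most one. Expanding $\tr\,(Z^\top Z)^k$ gives one term for each word of length $2k$. A term has mean zero if some letter appears exactly once, and it is at most $|G|$ in any case. Neither fact depends on the order of the letters, so it does not matter that the matrices fail to commute. Each letter may appear any number of times except once, and therefore contributes the exponential series with its linear term deleted. This is the factor $e^s-s$ in \eqref{eq:key}.

To reach $\cH$, we list the translates $(h^a)_{a\in G}$ of a function. Applying $D_S$ to $h$ multiplies this list by $Z/m$. All translates of a function have the same norm, so a bound on the list is a bound on $D_Sh$. Evaluating at the data points compares the two gradients at every parameter, including $\widehat\theta$.

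\section{Conclusion}

The guarantee for one-shot augmentation uses two consequences of the group structure: uniform sampling gives independent mean-zero contractions, and translation preserves the norm of $\cH$. Matrix Bernstein is designed to exploit a small matrix variance. For a nontrivial group the variance here is $m$, the largest possible for $m$ contractions. This explains why a term-by-term count gives the same bound.

\appendix

\section{Proofs}
\label{app:proofs}

This appendix contains the whole proof of Theorem~\ref{thm:main}. It uses no result from the references.

\subsection{Counting words}

\begin{proof}[Proof of Proposition~\ref{prop:tail}]
The $X_j$ are independent, and they have mean zero because $g_ja$ is uniform on $G$ for each $a$. Also $X_j=P_{g_j}(I-J)$ is a permutation matrix times an orthogonal projection, so $\|X_j\|_\op\le1$. Hence $\|Z\|_\op\le m$, and we may assume $\tau\le1$.

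For each integer $k\ge0$, the positive semidefinite matrix $(Z^\top Z)^k$ has largest eigenvalue $\|Z\|_\op^{2k}$. Therefore
\[
\|Z\|_\op^{2k}\le\tr\bigl[(Z^\top Z)^k\bigr]
=\sum_{w\in[m]^{2k}}\tr\bigl(X_{w_1}^\top X_{w_2}\cdots X_{w_{2k-1}}^\top X_{w_{2k}}\bigr).
\]
If a letter $j$ appears exactly once in $w$, the corresponding term is linear in $X_j$ when the other matrices are fixed, so its mean is zero. Every other term is the trace of a $|G|\times|G|$ matrix of norm at most one, so it is at most $|G|$. Thus
\begin{equation}
\mathbb E\|Z\|_\op^{2k}\le|G|\,N_{2k},
\label{eq:moment}
\end{equation}
where $N_q$ is the number of words of length $q$ in which no letter appears exactly once, and $N_0=1$.

There are $(r_1+\cdots+r_m)!/(r_1!\cdots r_m!)$ words in which each letter $j$ appears $r_j$ times. Consequently, for $s\ge0$,
\begin{equation}
\sum_{q\ge0}N_q\frac{s^q}{q!}
=\Bigl(\sum_{r\ge0,\ r\ne1}\frac{s^r}{r!}\Bigr)^m=(e^s-s)^m.
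\label{eq:egf}
\end{equation}
Multiply \eqref{eq:moment} by $s^{2k}/(2k)!$ and sum over $k$. The odd terms of \eqref{eq:egf} are nonnegative, so
\[
\mathbb E\cosh\bigl(s\|Z\|_\op\bigr)\le|G|\,(e^s-s)^m.
\]

Take $s=3\tau/4\le3/4$. Since $r!\ge2\cdot3^{r-2}$ for $r\ge2$,
\[
e^s-s\le1+\frac{s^2/2}{1-s/3}\le1+\frac{2s^2}3\le e^{2s^2/3}.
\]
Markov's inequality and $\cosh u\ge e^u/2$ now give
\[
\mathbb P\bigl(\|Z\|_\op>m\tau\bigr)
\le2|G|\,e^{2ms^2/3-sm\tau}=2|G|\,e^{-3m\tau^2/8}.\qedhere
\]
\end{proof}

\subsection{Averaging over an orbit}

\begin{proof}[Proof of Lemma~\ref{lem:orbit}]
Let $f=mD_Sh$. By \eqref{eq:D} and $(h^g)^a=h^{ga}$, for every $a\in G$,
\[
f^a=\sum_{j=1}^m\Bigl(h^{g_ja}-\frac1{|G|}\sum_{b\in G}h^b\Bigr)=\sum_{b\in G}Z_{ab}\,h^b.
\]
Let $(e_r)$ be an orthonormal basis of the finite-dimensional span of $\{h^b:b\in G\}$. Using Assumption~\ref{ass:rkhs}(i) in the first and last equalities,
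\begin{align*}
|G|\,\|f\|_\cH^2=\sum_a\|f^a\|_\cH^2
&=\sum_r\sum_a\Bigl|\sum_bZ_{ab}\langle h^b,e_r\rangle_\cH\Bigr|^2\\
&\le\|Z\|_\op^2\sum_r\sum_b\bigl|\langle h^b,e_r\rangle_\cH\bigr|^2
=\|Z\|_\op^2\,|G|\,\|h\|_\cH^2.
\end{align*}
Divide by $m^2|G|$ and take square roots.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $\tau=\sqrt{\frac8{3m}\log\frac{2|G|}\delta}$. By Proposition~\ref{prop:tail}, $\|Z\|_\op\le m\tau$ with probability at least $1-\delta$. On this event, Lemma~\ref{lem:orbit} and Assumption~\ref{ass:rkhs}(ii)--(iii) give, for all $\theta\in\Theta$,
\begin{equation}
\bigl\|\nabla\cR_n^S(\theta)-\nabla\cR_n^G(\theta)\bigr\|
=\Bigl\|\frac1n\sum_{i=1}^n(D_Sh_{i,\theta})(x_i)\Bigr\|
\le\frac{C_\cH\tau}n\sum_{i=1}^n\|h_{i,\theta}\|_\cH
\le C_\cH B_\cH\tau.
\label{eq:uniform}
\end{equation}

The rest is the standard descent estimate. Write $v_t=\nabla\cR_n^S(\theta_t)$. Since $\nabla\cR_n^S$ is $L$-Lipschitz,
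\[
\cR_n^S(\theta_t)-\cR_n^S(\theta_{t+1})
=\frac1L\int_0^1\bigl\langle\nabla\cR_n^S(\theta_t-\tfrac uLv_t),v_t\bigr\rangle\,du
\ge\frac1L\int_0^1(1-u)\|v_t\|^2\,du
=\frac{\|v_t\|^2}{2L}.
\]
Summing over $t<T$ and using Assumption~\ref{ass:gap} and the choice of $\widehat\theta$, we obtain
\begin{equation}
T\,\bigl\|\nabla\cR_n^S(\widehat\theta)\bigr\|^2\le\sum_{t<T}\|v_t\|^2\le2L\Delta.
\label{eq:descent}
\end{equation}
The triangle inequality, \eqref{eq:descent}, and \eqref{eq:uniform} at $\theta=\widehat\theta$ prove \eqref{eq:main}. Under \eqref{eq:choice}, each of its two terms is at most $\epsilon/2$.
\end{proof}

\section{Additional Remarks}

Neither remark is needed for the proof.

\begin{remark}[The intermediate results are also recovered]
Inequality~\eqref{eq:uniform} is Theorem~3.3 of \citet{source}. Their Proposition~3.2 holds for an arbitrary unitary representation $U$ of $G$. With $h^g\coloneqq U_{g^{-1}}h$, the proof of Lemma~\ref{lem:orbit} applies unchanged. Since $\|Z\|_\op\le m$ always, the single event $\|Z\|_\op\le m\tau$ bounds the norm of $D_S$ by $\min\{1,\tau\}$ in all such representations at once, as that proposition asserts.
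\end{remark}

\begin{remark}[Why dimension-free concentration cannot replace Proposition~\ref{prop:tail}]
One might hope for a still shorter proof from a Hoeffding inequality in Hilbert space, which would remove $\log|G|$ from \eqref{eq:main}. That strengthening is false. The following example adapts the usual obstruction to expansion in abelian groups \citep{alon,testtime}.

Let $G=\mathcal X=\{\pm1\}^k$, let $n=1$, and let the data point be the identity. Index the $p=2^k-1$ coordinates of $\theta$ by the nontrivial homomorphisms $\chi\colon G\to\{\pm1\}$. Take $\Theta$ to be the closed unit ball and
\[
\ell_1(x;\theta)=\tfrac14\|\theta\|^4-\tfrac12\sum_\chi\chi(x)\theta_\chi^2.
\]
Let $\cH$ consist of the functions $x\mapsto(u_\chi+\chi(x)v_\chi)_\chi$, with squared norm $\|u\|^2+\|v\|^2$. The assumptions hold with $C_\cH=B_\cH=\sqrt2$, $L=4$ and $\Delta=1$, for every $k$.

The update \eqref{eq:gd} multiplies $\theta_\chi$ by $1+(c_\chi-\|\theta\|^2)/4>0$, where $c_\chi=\frac1m\sum_j\chi(g_j)$. It preserves $\Theta$, because $r+r(1-r^2)/4\le1$ for $0\le r\le1$. Start with all coordinates equal to $1/(2\sqrt p)$. If $m<k$, linear algebra over $\mathbb F_2$ gives a $\chi$ with $c_\chi=1$, and that coordinate never decreases. Looking at this coordinate of the gradient in \eqref{eq:descent} gives
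\[
0\le\frac{1-\|\widehat\theta\|^2}{2\sqrt p}\le\sqrt{\frac8T}.
\]
Hence $\|\nabla\cR_n^G(\widehat\theta)\|=\|\widehat\theta\|^3\to1$ as $T\to\infty$, for every sample of size $m<\log_2|G|$.
\end{remark}

\end{document}
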